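# The sharp spectral-norm detection boundary for high dimensional rescaled correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that a $p\times p$ correlation matrix $R$ equals a given $R_0$ are often built from rescaled sample matrices $\widehat R_nM$. We determine how large an eigenvalue of $(R-R_0)M$ must be before any test can detect it, when means and variances are unknown. Suppose that $\log p=o(n)$, $\|R_0\|=o(\|R_0\|_F)$, $M$ is well conditioned, and quadratic forms of the standardized data satisfy a moment bound of order greater than two. Then an eigenvalue of modulus at least $t\{\operatorname{tr}(R_0M)^2/n\}^{1/2}$ can be detected with uniformly vanishing errors if and only if $t\ge1$. The boundary is also found for pooled families of rescalings. Under the linear independent component and elliptical structures, we obtain the exact minimax power below the boundary for one-sided alternatives, and for two-sided alternatives in a range that includes $p\le n$. For Gaussian data with $p$ proportional to $n$ and bounded $\|R_0\|$, the largest eigenvalue under an explicit ridge rescaling detects the one-sided local alternatives with $t>1$.

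**Key words.** random matrix, sample correlation matrix, detection boundary, minimax power, central limit theorem, linear independent component structure, elliptical structure.

## 1. Introduction

Let $y_1,\dots,y_n$ be i.i.d. $p$-dimensional observations with unknown mean $\mu$ and covariance matrix $\Sigma$, and let $S_n$ be their sample covariance matrix. The population and sample correlation matrices are
$$R=[\operatorname{diag}\Sigma]^{-1/2}\Sigma[\operatorname{diag}\Sigma]^{-1/2},\qquad \widehat R_n=[\operatorname{diag}S_n]^{-1/2}S_n[\operatorname{diag}S_n]^{-1/2}.$$
For a given correlation matrix $R_0$, we consider
$$H_0:R=R_0\quad\text{against}\quad H_1:R\ne R_0.\tag{1.1}$$
We write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}AB^\top$.

The limiting spectrum of $\widehat R_n$ was found in [13, 9], and central limit theorems (CLTs) for its linear spectral statistics in [10, 21]. Yin et al. [20] treated $\widehat R_nR^{-1}$. Chen, Zheng and Zou [7] studied $\widehat R_nM_1,\dots,\widehat R_nM_K$ jointly. They were motivated by two statistics for (1.1): the difference statistic $\operatorname{tr}(\widehat R_n-R_0)^2$ of [23] and the ratio statistic $\operatorname{tr}(\widehat R_nR_0^{-1}-I)^2$ of [20]. Neither dominates the other. This raises two questions: which departures from $R_0$ can be detected at all, and which rescaling detects them?

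Optimality is best understood for $\Sigma=I$. Cai and Ma [5] found the separation rate in Frobenius norm and asked which test is optimal in spectral norm. Onatski, Moreira and Hallin [16, 17] found the power envelope of eigenvalue tests against finitely many spikes below the threshold $\sqrt{p/n}$ of [3]. Hansen, Ploberger and Tong [11] treated dense isotropic alternatives. Whitening carries these results to any known null covariance, but only for the ratio distance.

For a general null spectrum, Dobriban [8] optimized over linear spectral statistics of the unrescaled sample covariance matrix. The closest result to ours is by Zhang and Mondelli [22]. They found the weak recovery threshold for a rank-one signal with an isotropic Gaussian prior in known correlated Gaussian noise, with $p$ proportional to $n$. Their spectral method also involves a ridge factor.

We study the worst-case testing problem for general $R_0$ and $M$. Under the assumptions of Section 2, the exact boundary for the extreme eigenvalues of $(R-R_0)M$ is
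$$\epsilon_n=\{\operatorname{tr}(R_0M)^2/n\}^{1/2}.$$
In particular, the boundary for $\|R-R_0\|$ is $\|R_0\|_F/\sqrt n$, with constant exactly one. No limiting spectrum is needed, and $p/n$ may tend to zero or infinity. Under either structure of [7], and for $t<1$, the minimax power against $\lambda_{\max}[(R-R_0)M]\ge t\epsilon_n$ is
$$\Phi\Big(\sqrt{-\tfrac12[\log(1-t^2)+t^2]}-z_\alpha\Big),$$
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. This curve was obtained in [16] for one spike in Gaussian white noise of unknown scale.

Our problem generally has no rotational symmetry, so invariance does not supply a least favourable prior. We show that a factor whose loadings have covariance proportional to $R_0MR_0$ is least favourable. The prior of [22] corresponds to $M=R_0^{-2}$. The matching tests estimate $\operatorname{tr}[(R-R_0)M]^k$ for many $k$.

Several tools are borrowed. Our statistics are weighted and studentized relatives of the quadratic statistics of [6, 5] and the cycle statistics of [14, 4]. We also use the replacement method of [15], conditioned second moments as in [18], and the identification of likelihood ratios through cycles in [12].

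Section 2 gives the detection boundary. Section 3 constructs the statistics and states their CLT. Section 4 gives the minimax power under the two structures. Section 5 applies the results to the choice of a rescaling matrix. All proofs are in Section 6.

## 2. Detection boundary for rescaled correlation matrices

To treat several rescalings at once, fix $K$ and let $B_1,\dots,B_K$ be nonrandom $d\times p$ matrices, with $d$ arbitrary. Put
$$\mathcal M(A)=\sum_{j=1}^KB_jAB_j^\top .$$
Let $\mathcal G$ be the $K^2\times K^2$ Gram matrix of the matrices $B_jR_0B_l^\top$, and define
$$\epsilon_n=(\|\mathcal G\|/n)^{1/2}.\tag{2.1}$$

**Assumption 1.** $y_i=\Gamma x_i+\mu$, where $\Gamma$ is $p\times p$ with no zero row, $\mathrm Ex_i=0$ and $\mathrm Ex_ix_i^\top=I_p$. For fixed $q\in(2,3]$ and $C_0$,
$$\|x_i^\top Ax_i-\operatorname{tr}A\|_{L^q}\le C_0\|A\|_F\quad\text{for all }A.$$
The constant $C_0$ is large enough to admit Gaussian vectors.

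**Assumption 2.** Either $x_i$ has independent coordinates, or $x_i=\rho_i\xi_i$ with $\xi_i$ uniform on the unit sphere and independent of $\rho_i\ge0$.

**Assumption 3.** $\omega_n:=\min\{n/\log p,\ \|R_0\|_F/\|R_0\|\}\to\infty$.

**Assumption 4.** $\max_j\|B_j\|\le1$ and $\|\mathcal G\|\ge c_0\|R_0\|_F^2$ for a fixed $c_0>0$.

Assumption 1 holds for independent coordinates with bounded moments of order $2q$ [2, Lemma B.26]. It also holds for elliptical vectors with $\mathrm E|\rho^2-p|^q=O(p^{q/2})$. It requires neither structure. Assumption 3 allows singular $R_0$ and unbounded $\|R_0\|$, but excludes a dominant factor. Assumption 4 gives $\epsilon_n\asymp\|R_0\|_F/\sqrt n$.

The alternatives are the sets of correlation matrices
$$\mathcal A_n(t)=\{R:\|\mathcal M(R-R_0)\|\ge t\epsilon_n\},\qquad \mathcal A_n^+(t)=\{R:\lambda_{\max}(\mathcal M(R-R_0))\ge t\epsilon_n\}.$$
The *size* of a test is its supremum rejection probability over admissible laws with correlation matrix $R_0$. Its *worst-case power* on a set is the infimum over admissible laws with correlation matrix in that set.

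**Theorem 2.1.** *Let Assumptions 1, 3 and 4 hold.*

1. *There are tests whose size tends to $0$ and whose worst-case power on $\mathcal A_n(1)$ tends to $1$.*
2. *If $0<t<1$, every sequence of tests with size tending to $0$ has worst-case power on $\mathcal A_n^+(t)$ tending to $0$. This remains true if only Gaussian laws are admitted.*

**Example 2.1.** Let $M,M_1,\dots,M_K$ be positive definite, with norms at most one and uniformly bounded inverses. Assumption 4 then holds in both of the following cases.

- If $K=1$ and $B_1=M^{1/2}$, then $\mathcal M(R-R_0)$ has the eigenvalues of $(R-R_0)M$, and $n\epsilon_n^2=\operatorname{tr}(R_0M)^2$.
- If $B_j=e_j\otimes M_j^{1/2}$, then $\mathcal A_n(t)$ is the union of the $K$ alternatives for $M_1,\dots,M_K$. Here $\mathcal G$ is diagonal and $n\epsilon_n^2=\max_j\operatorname{tr}(R_0M_j)^2$. The $M_j$ need not commute.

Other choices of $\mathcal M$ give sums of diagonal blocks, or entrywise weighting by a positive semidefinite matrix of rank $K$.

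## 3. Central limit theorem for the trace statistics

Let $S_{ij}=\frac12(y_i-y_j)(y_i-y_j)^\top$. Fix an integer $L\ge2$ and put $m=\lceil n/\log\omega_n\rceil$. Set aside $L$ disjoint blocks, each consisting of $m$ disjoint pairs of observations. Let $\bar S_s$ be the average of $S_{ij}$ over the pairs in block $s$, and put $D_s=[\operatorname{diag}\bar S_s]^{-1/2}$, with $0^{-1/2}=0$.

There remain $N=n-2Lm\sim n$ observations. For $2\le k\le L$, define
$$U_k=\frac1{(N)_{2k}}\sum\operatorname{tr}\prod_{s=1}^k\mathcal M\big(D_sS_{i_sj_s}D_s-R_0\big).\tag{3.1}$$
The sum is over distinct remaining indices $i_1,j_1,\dots,i_k,j_k$, and $(N)_r=N(N-1)\cdots(N-r+1)$. Write $U_2^\circ$ for $U_2$ with $\mathcal M$ replaced by the identity map.

**Theorem 3.1.** *Let Assumptions 1, 3 and 4 hold, and let $\|R-R_0\|_F=O(\epsilon_n)$. Then the variables*
$$\frac{U_k-\operatorname{tr}[\mathcal M(R-R_0)]^k}{\{2k\operatorname{tr}(\mathcal G/n)^k\}^{1/2}},\qquad 3\le k\le L,$$
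*converge jointly to independent standard normal variables. Under Assumption 2, $k=2$ may be included.*

**Remark 3.1.** The limit involves no fourth moments and does not depend on $\Gamma$. The proof also gives joint normality of the statistics formed separately from $M_1,\dots,M_K$ in Example 2.1. At order $k$ their asymptotic covariances are $2k[\operatorname{tr}(R_0M_jR_0M_l)/n]^k$, and different orders are asymptotically independent.

## 4. Minimax power under the elliptical and linear independent component structures

In this section $K=1$ and $B_1=M^{1/2}$. Put
$$\gamma_n=\frac{\operatorname{tr}(R_0M)}{n\epsilon_n}\le\sqrt{p/n},\qquad f(x)=\sum_{k\ge2}\frac{x^k}{2k}=-\frac{\log(1-x)+x}2 .$$
Fix $\alpha,t\in(0,1)$. Let $(X_+,X_-)$ be centered normal, with variances $f(t^2)$ and covariance $f(-t^2)$. Choose $c_\alpha$ so that $\mathrm P(e^{X_+}+e^{X_-}>c_\alpha)=\alpha$, and define
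$$\beta_1(t)=\Phi\big(\sqrt{f(t^2)}-z_\alpha\big),\qquad \beta_2(t)=\mathrm P\big(e^{X_++f(t^2)}+e^{X_-+f(-t^2)}>c_\alpha\big).$$

Consider sequences of tests whose size has upper limit at most $\alpha$. We say that the *minimax power is $\beta$* if one such sequence has worst-case power tending to $\beta$, and none has an upper limit above $\beta$.

**Theorem 4.1.** *Let Assumptions 1–4 hold and let $0<t<1$.*

1. *The minimax power on $\mathcal A_n^+(t)$ is $\beta_1(t)$.*
2. *If $\limsup t\gamma_n<1$, in particular if $p\le n$, the minimax power on $\mathcal A_n(t)$ is $\beta_2(t)$.*

*Both values are unchanged if only Gaussian laws are admitted.*

The optimal tests are based on
$$\widehat X_\pm=\sum_{k=2}^L\frac{(\pm t)^kU_k}{2k\,\epsilon_n^k}.\tag{4.1}$$
They reject for large $\widehat X_+$ in case 1, and for large $e^{\widehat X_+}+e^{\widehat X_-}$ in case 2. Both also reject when $U_2^\circ>L\epsilon_n^2$. Here $L$ is even and tends to infinity sufficiently slowly.

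**Remark 4.1.** The condition in part 2 cannot be omitted. If $M$ is proportional to $R_0^{-1}$ and $t\gamma_n>1$, then $R\succeq0$ forces $\mathcal A_n(t)=\mathcal A_n^+(t)$. The minimax power is then $\beta_1(t)>\beta_2(t)$. For general $M$ outside the range of part 2, we obtain only the lower bound $\beta_2(t)$ and the upper bound $\beta_1(t)$.

## 5. An application

We now give a rescaling whose largest eigenvalue reaches the one-sided boundary. With $\epsilon_n$ and $\gamma_n$ as in Section 4, let
$$M_*=(R_0+\epsilon_nM^{-1})^{-1}.$$

**Theorem 5.1.** *Suppose that the data are Gaussian, $p/n\to y\in(0,\infty)$, and $\|R_0\|,\|M\|,\|M^{-1}\|$ are bounded.*

1. *Under $H_0$, $\lambda_{\max}(\widehat R_nM_*)\le1+\gamma_n+o_P(1)$.*
2. *For each $t>1$ there is $c>0$ such that, whenever $R\in\mathcal A_n^+(t)$ and $\|R-R_0\|_F=O(1)$,*
$$\mathrm P\{\lambda_{\max}(\widehat R_nM_*)\ge1+\gamma_n+c\}\to1.$$

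Alternatives with $\|R-R_0\|_F\to\infty$ are detected by $U_2^\circ$; see (6.3).

For the difference $R-R_0$, the theorem prescribes $(R_0+\epsilon_nI)^{-1}$. This interpolates between the choices $I$ and $R_0^{-1}$ compared in [7]. For example, if $R_0=(0.8^{|a-b|})_{a,b}$, then $\epsilon_n\to(41y/9)^{1/2}\approx2.13\sqrt y$. After whitening, a rank-one perturbation along the leading eigenvector of $R_0$ would have to exceed $9\sqrt y$ to cross the usual spike threshold.

## 6. Proofs of Theorems 2.1, 3.1, 4.1 and 5.1

### 6.1. Some preparatory work

We write $\epsilon=\epsilon_n$ and $\omega=\omega_n$. Constants $C,c>0$ do not depend on $n$. Limits are proved along arbitrary sequences of admissible laws, and hence hold uniformly.

The statistics (3.1) are invariant under changes of location and coordinate scales. We may therefore take $y_i=Gx_i$ with $GG^\top=R$. Put $E_i=x_ix_i^\top-I$. For nonrandom matrices $W_1,\dots,W_k$, called *links*, let
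$$V(W_1,\dots,W_k)=\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\operatorname{tr}(E_{i_1}W_1\cdots E_{i_k}W_k).$$
We write $\|\cdot\|_{HS}$ for the Euclidean norm of a tensor and $\|\cdot\|_{(4)}$ for the Schatten $4$-norm.

**Lemma 6.1.** *Let $r\ge2$, and let $F_1,F_2,\dots$ be independent centered random matrices with $\|\langle A,F_i\rangle\|_{L^r}\le C\|A\|_F$ for all $A$. For every $k$-linear map $\mathcal T$ into a Euclidean space,*
$$\Big\|\sum_{\mathbf i\text{ distinct}}c_{\mathbf i}\,\mathcal T(F_{i_1},\dots,F_{i_k})\Big\|_{L^r}\le C_k\Big(\sum c_{\mathbf i}^2\Big)^{1/2}\|\mathcal T\|_{HS}.$$

*Proof.* For linear $\mathcal T$, Minkowski's inequality in $L^{r/2}$ gives $\|\mathcal T(F_i)\|_{L^r}\le C\|\mathcal T\|_{HS}$. In general, split the sum according to the $k!$ orderings of the indices. Each part is a martingale in its largest index. For Hilbert-space martingale differences, the Burkholder and Minkowski inequalities give $\|\sum d_i\|_{L^r}^2\le C\sum\|d_i\|_{L^r}^2$. Apply the linear bound to each $d_i$ conditionally on the past, and use induction on $k$. ∎

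We apply this to $\operatorname{tr}(F_1W_1\cdots F_kW_k)$ and to $W_1F_2W_2\cdots F_kW_k$. As multilinear maps of the $F$'s, both have Hilbert–Schmidt norm $\prod_s\|W_s\|_F$.

**Lemma 6.2.** *Let $p\to\infty$. Consider finitely many statistics $N^{k/2}V(W_1,\dots,W_k)$ whose links satisfy $\|W_s\|_F\le C$ and $\|W_s\|\le\delta\to0$. Suppose that all lengths are at least $3$ under Assumption 1, at least $2$ under Assumptions 1–2, or at least $1$ for Gaussian data.*

*These statistics are asymptotically jointly centered normal. Different lengths are asymptotically uncorrelated. For two tuples $W,W'$ of length $k$, the asymptotic covariance is*
$$\sum_\pi\prod_{s=1}^k\langle W_s,(\pi W')_s\rangle,\tag{6.1}$$
*where $\pi$ runs over the $k$ rotations and $k$ reflections, and reflections also transpose the links.*

*Proof.* **Gaussian replacement.** Let $Y$ be a linear combination of the statistics. Replace $E_1,\dots,E_N$ successively by independent centered Gaussian matrices with the same covariance. At step $i$ we have $Y=Y_i+\langle A_i,E_i\rangle$, with $(Y_i,A_i)$ independent of $E_i$. Lemma 6.1 gives $\mathrm E\|A_i\|_F^q\le CN^{-q/2}$. By Taylor's formula, the total change in the characteristic function is $O(N^{1-q/2})$. We may thus assume that the $E_i$ are Gaussian and compute moments.

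**Expansion of moments.** Regard each statistic as a cycle of $k$ slots joined by links. By Wick's formula, a mixed moment is a sum over pairings of the slots. No pair lies within one cycle, because the sample indices there are distinct. Each remaining pairing contributes $1+o(1)$ times the contraction of the links with the tensor
$$\mathrm E[(E_1)_{ab}(E_1)_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\kappa_{abcd}$$
placed at every pair. Here $\kappa$ is the fourth cumulant tensor of $x_1$. It is fully symmetric. By Assumption 1, it has bounded spectral norm as a $p^2\times p^2$ matrix.

Choose one of the three terms at each pair. The Kronecker terms splice links, possibly transposed, into products. The contraction then factors into closed loops and connected $4$-regular graphs. These graphs have $\kappa$ at the vertices and products of links on the edges.

A closed loop has $l\ge2$ links, since Kronecker symbols join different cycles. Its value is a trace of size $O(\delta^{l-2})$.

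**Graphs containing $\kappa$ are negligible.** Factor the matrix $A$ on each edge between distinct vertices as $PP'^\top$, using its singular value decomposition, so that
$$\|P\|_{(4)}^2=\|P'\|_{(4)}^2=\|A\|_F,\qquad\|P\|^2=\|P'\|^2=\|A\|.$$
Absorb these factors into the adjacent vertices. Hölder's inequality gives
$$\|\kappa(P_1,\dots,P_4)\|_{HS}=\|(P_1\otimes P_2)^\top\kappa\,(P_3\otimes P_4)\|_F\le C\prod_s\|P_s\|_{(4)}.\tag{6.2}$$
A self-edge carries a product $A$ of at least two links. Contracting it leaves a tensor of norm at most $C\|A\|_F\le C\delta$. Once self-edges are removed, repeated Cauchy–Schwarz bounds the graph by the product of its vertex norms. Hence the graph is $o(1)$ if any edge carries two or more links.

Otherwise, take two adjacent vertices. Suppose they share at most three edges. A vertex tensor has spectral norm $O(\delta^2)$ when flattened with two legs on each side. With one leg against three, its spectral norm is $O(\delta^{1/2})$: apply (6.2) with $P_1$ replaced by $P_1v$, $|v|=1$. Contracting the two vertices along all shared edges therefore gives a tensor of norm $o(1)$, and the graph is $o(1)$.

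If they share four edges, the graph consists of two cycles of length two. We may then use Assumption 2. For independent coordinates, $\kappa$ is diagonal with bounded entries, so
$$\|\kappa(P_1,\dots,P_4)\|_{HS}^2\le C\sum_{a,b}\prod_{s=1}^4|(P_sP_s^\top)_{ab}|\le C\delta^2.$$
For elliptical vectors, $\kappa_{abcd}=c_p(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$, where $c_p=\mathrm E\rho^4/[p(p+2)]-1=O(1/p)$. The vertex norm is then $O(1/p)$. For Gaussian data $\kappa=0$, so no graphs occur for any length.

**Remaining terms.** Only terms consisting entirely of loops with two links survive. In such a term, the two links at a slot are matched with the two links at its partner. Following a cycle shows that it is matched with one other cycle by a rotation or a reflection. This is the moment formula for a normal vector with covariance (6.1). ∎

The next lemma removes the estimated means and variances. Put
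$$\lambda=\epsilon+\|R-R_0\|_F,\qquad W_{jl}=G^\top B_j^\top B_lG,\qquad V_k=\sum_{j_1,\dots,j_k}V(W_{j_1j_2},\dots,W_{j_kj_1}).$$

**Lemma 6.3.** *Under Assumptions 1, 3 and 4, for $2\le k\le L$,*
$$U_k=\operatorname{tr}[\mathcal M(R-R_0)]^k+V_k+o_P(\lambda^k).$$
*If every $D_s$ is replaced by $I$ and $N=n$, this holds for all $k\ge1$ and any covariance matrix $R=GG^\top$.*

*Proof.* Since $\omega\le n$ for large $n$,
$$\|R\|_F/\sqrt n\le C\lambda,\qquad\|R\|/\sqrt n\le C\lambda\omega^{-1/2}.$$

**The variance estimates.** Fix a block $s$ and let $e_a=(\bar S_s)_{aa}-1$. Then $1+e_a$ is an average of $m$ independent nonnegative variables with mean one and bounded $q$th moment. Thus $\mathrm E|e_a|^q\le Cm^{-q/2}$ and $\mathrm P(e_a<-1/2)\le e^{-cm}$. Since $m/\log p\to\infty$, we may work on the event that all $e_a\ge-1/2$ in all blocks.

On this event the entries $d_a$ of $D_s$ are bounded, $|d_a-1|\le C|e_a|$, and
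$$|d_ad_b-1+(e_a+e_b)/2|\le C(|e_a|^{q/2}+|e_b|^{q/2}).$$
Put $\Upsilon_s=D_sRD_s-R$ and $e=\operatorname{diag}(e_a)$. Summing entrywise second moments gives
$$\|\Upsilon_s\|_F=O_P(\lambda\sqrt{\log\omega}),\qquad\|\Upsilon_s+(eR+Re)/2\|_F=O_P(m^{-q/4}\|R\|_F)=O_P(\lambda\omega^{-c}).$$

For symmetric $A$, let $b_a=(AR)_{aa}$. The variable $\langle eR,A\rangle=\sum e_ab_a$ is centered, and its variance is at most
$$\frac Cm\|G^\top\operatorname{diag}(b)G\|_F^2=\frac Cm\,b^\top(R\circ R)b\le\frac Cm\|R\|^2\|A\|_F^2.$$
Here $\circ$ is the entrywise product, and we used $\|R\circ R\|\le\|R\|$ and $(R^2)_{aa}\le\|R\|$. Hence $\langle\Upsilon_s,A\rangle=O_P(\lambda\omega^{-c}\|A\|_F)$ whenever $A$ is independent of block $s$.

Let $\Delta_s=\mathcal M(R-R_0+\Upsilon_s)$. Since the blocks are independent, telescoping gives
$$\operatorname{tr}(\Delta_1\cdots\Delta_k)=\operatorname{tr}[\mathcal M(R-R_0)]^k+o_P(\lambda^k).$$

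**The remaining observations.** Condition on the blocks and substitute
$$S_{ij}=G\{I+\tfrac12(E_i+E_j)-\tfrac12(x_ix_j^\top+x_jx_i^\top)\}G^\top$$
in (3.1). Expand the product and the sums defining $\mathcal M$. The term without random factors was just treated.

Consider a term with $l\ge1$ random factors, of which $b$ have the form $x_ix_j^\top$. It is a completely degenerate $U$-statistic of order $l+b$. By Lemma 6.1 applied to its kernel, its conditional $L^2$ norm is at most
$$Cn^{-b/2}\prod_{\text{links }W}\|W\|_F/\sqrt n .$$
Each link has the form $G^\top D_sB_j^\top\Delta_{s+1}\cdots\Delta_{s'-1}B_{j'}D_{s'}G$, with cyclic indices. If it contains no $\Delta$, then $\|W\|_F\le C\|G\|_{(4)}^2=C\|R\|_F$. If it contains $r\ge1$ of them, then $\|W\|_F\le C\|R\|\max_s\|\Delta_s\|_F^r$. So every such term with $b\ge1$, or with a factor $\Delta_s$, is $o_P(\lambda^k)$.

The other terms sum to $V_k$ with links $G^\top D_sB_j^\top B_lD_{s+1}G$ in place of $W_{jl}$. Finally,
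$$\|(D_s-I)G\|_{(4)}^4=\sum_{a,b}(d_a-1)^2(d_b-1)^2R_{ab}^2=O_P(\|R\|_F^2/m).$$
Each of these links therefore differs from $W_{jl}$ by $o_P(\|R\|_F)$ in Frobenius norm. Lemma 6.1 completes the proof. When all $D_s=I$, only the expansion in the second step is needed, and it does not use the unit diagonal. ∎

### 6.2. Proof of Theorem 3.1

Here $\lambda=O(\epsilon)$, and the links $W_{jl}/(\sqrt n\epsilon)$ satisfy the conditions of Lemma 6.2. Moreover,
$$\langle W_{jj'},W_{ll'}\rangle=\langle B_jRB_l^\top,B_{j'}RB_{l'}^\top\rangle=\mathcal G_{(j,l),(j',l')}+o(n\epsilon^2).$$
After summation over the indices, each of the $2k$ terms in (6.1) contributes $\operatorname{tr}(\mathcal G/\|\mathcal G\|)^k+o(1)$ to the asymptotic variance of $V_k/\epsilon^k$. This trace lies in $[1,K^2]$. Lemma 6.3 gives the theorem. The links $G^\top M_jG$ give Remark 3.1 in the same way. ∎

### 6.3. Attainability in Theorems 2.1 and 4.1

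Lemmas 6.1 and 6.3 give
$$U_2^\circ=\|R-R_0\|_F^2+V_2^\circ+o_P(\lambda^2),\qquad\|V_2^\circ\|_{L^2}\le C(\epsilon^2+\lambda^2/n).\tag{6.3}$$
Rejecting when $U_2^\circ>L\epsilon^2$ therefore adds at most $C/L^2$ to the limiting size. It gives power tending to one if $\|R-R_0\|_F/\epsilon\to\infty$. We include this rule in every test. By passing to subsequences, it remains to consider $\|R-R_0\|_F=O(\epsilon)$. Let $h_i$ be the eigenvalues of $\mathcal M(R-R_0)/\epsilon$.

*Theorem 2.1, part 1.* With sums over $k=4,6,\dots,L$, put
$$a_L=\sum\frac1{2k},\qquad X=\sum\frac{U_k}{2k\epsilon^k},$$
and reject when $X>a_L/2$. By Theorem 3.1, $X$ is asymptotically normal with variance at most $K^2a_L$. Its asymptotic mean is zero under $H_0$, and at least $a_L$ if $\max|h_i|\ge1$. Both limiting errors are at most $4K^2/a_L+C/L^2$. Since $a_L\to\infty$, a diagonal choice $L=L_n\to\infty$ proves the claim.

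*Theorem 4.1.* For even $L$, put $f_L(x)=\sum_{k=2}^Lx^k/(2k)$. Its derivative is
$$f_L'(x)=\frac x2\cdot\frac{1-x^{L-1}}{1-x},$$
which has the sign of $x$ on the whole real line. Thus $f_L\ge0$, and $f_L$ increases with $|x|$ on each half-line.

The pair (4.1) is asymptotically normal, with variances $f_L(t^2)$, covariance $f_L(-t^2)$ and means $\sum_if_L(\pm th_i)$. If some $h_i\ge t$, these means are at least $f_L(t^2)$ and $f_L(-t^2)$ respectively. If some $h_i\le-t$, the two bounds are exchanged.

Calibrate both tests at level $\alpha$ under the centered limit. Their rejection regions are increasing in both coordinates. Their limiting worst-case powers are therefore at least $\beta_1(t)$ and $\beta_2(t)$ with $f_L$ in place of $f$. Let $L\to\infty$ by a diagonal choice. ∎

### 6.4. Least favourable alternatives

Fix $t\in(0,1)$ and put $H_j=B_jR_0^{1/2}$. We construct a random $p\times K$ matrix $U=(u_1,\dots,u_K)$ for each sign $\sigma$.

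*Positive case, $\sigma=1$.* Let $g\sim N(0,I_d)$, $\theta=t/(n\epsilon)$ and $u_j=\sqrt\theta H_j^\top g$.

*Negative case, $\sigma=-1$.* Here we assume $K=1$ and $\limsup t\gamma_n<1$. The matrix $w=H_1^\top H_1/(\sqrt n\epsilon)$ has $\operatorname{tr}w^2=1$, $\|w\|\to0$ and $\operatorname{tr}w=\sqrt n\gamma_n$. Choose $\ell\to\infty$ with $\ell\|w\|^2\to0$.

Group the decreasingly ordered eigenvalues of $w$ into blocks of size $\ell$. Replace those in block $a$ by their minimum $v_a$, and those in an incomplete last block by zero. Call the resulting matrix $v$. Then $0\preceq v\preceq w$, and telescoping gives $1-\operatorname{tr}v^2\le\ell\|w\|^2\to0$.

Let $u=u_1$ have independent components in these blocks, the $a$th being uniform on the sphere of squared radius $b_a=t\ell v_a/\sqrt n$. Then
$$\mathrm Euu^\top=\frac{tv}{\sqrt n},\qquad|u|^2=\sum b_a\le t\gamma_n,\qquad\sum b_a^2=\frac{t^2\ell}n\operatorname{tr}v^2.\tag{6.4}$$

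In both cases, $F=\mathrm EUU^\top$ satisfies $\|F\|\le C/(\omega\sqrt n)$ and $\|F\|_F\le C/\sqrt n$. We observe $y_i=R_0^{1/2}z_i$, and may allow the test to see the $z_i$. Consider three laws for them:

- $P_0$: i.i.d. $N(0,I)$;
- $P_\sigma$: i.i.d. $N(0,I-\sigma F)$;
- $Q_\sigma$: given $U$, i.i.d. $N\big(0,(I-\sigma F)^{1/2}(I+\sigma UU^\top)(I-\sigma F)^{1/2}\big)$.

Under $Q_\sigma$, let $\Sigma$ be the conditional covariance matrix of $y_i$, and let $R$ be its correlation matrix.

**Lemma 6.4.** *In both cases the following hold.*

1. *$\|\Sigma-R_0\|_F=O_P(\epsilon)$ and $\|R-\Sigma\|_F=o_P(\epsilon)$. Up to $o_P(\epsilon)$ in Frobenius norm, $\sigma\mathcal M(\Sigma-R_0)$ is a positive semidefinite matrix of rank at most $K^2$ with largest eigenvalue $(t+o_P(1))\epsilon$.*
2. *There is a law $\widetilde Q_\sigma$ at total variation distance $o(1)$ from $Q_\sigma$ such that*
$$\limsup\mathrm E_{P_\sigma}(d\widetilde Q_\sigma/dP_\sigma)^2\le(1-t^2)^{-K^2/2}.$$

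*Proof of part 1.* Write
$$\Delta=\Sigma-R_0=\sigma\Big(\sum_l\zeta_l\zeta_l^\top-R_0^{1/2}FR_0^{1/2}\Big),\qquad\zeta_l=R_0^{1/2}(I-\sigma F)^{1/2}u_l.$$
We have $\|R_0^{1/2}FR_0^{1/2}\|_F\le C\epsilon/\omega$, and
$$\sum_l\mathrm E|R_0^{1/2}u_l|^2=\operatorname{tr}R_0F\le C\epsilon,\qquad\mathrm E|\zeta_l-R_0^{1/2}u_l|^2\le\|R_0\|\operatorname{tr}F^3=o(\epsilon).$$
Thus $\|\Delta\|_F=O_P(\epsilon)$ and, in Frobenius norm,
$$\sigma\mathcal M(\Delta)=\sum_{j,l}H_ju_lu_l^\top H_j^\top+o_P(\epsilon).$$

In the positive case, the Gram matrix of the vectors $H_ju_l$ has expectation $\theta\mathcal G$, whose norm is $t\epsilon$. Its entries have standard deviation at most $C\theta\|R_0\|\|R_0\|_F=o(\epsilon)$.

In the negative case, $|H_1u|^2=\sqrt n\epsilon\,u^\top wu$. Here $\sqrt n\,u^\top vu=t\operatorname{tr}v^2\to t$. The nonnegative remainder $\sqrt n\,u^\top(w-v)u$ has mean at most $t(1-\operatorname{tr}v^2)\to0$. This proves the eigenvalue claim in both cases.

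To compare $R$ with $\Sigma$, put $\phi_a=(R_0^{1/2}FR_0^{1/2})_{aa}$. Then $\max\phi_a\le\|F\|$ and $\sum\phi_a\le C\epsilon$. The $a$th coordinate of $\zeta_l$ is subgaussian with variance parameter at most $C\phi_a$. Hence $\|\Delta_{ab}\|_{L^4}\le C\sqrt{\phi_a\phi_b}$. Since $\Sigma\succeq cR_0$, the diagonal of $\Sigma$ is bounded below, so
$$|R_{ab}-\Sigma_{ab}|\le C(|\Delta_{aa}|+|\Delta_{bb}|)\,(|(R_0)_{ab}|+|\Delta_{ab}|).$$
It follows that $\mathrm E\|R-\Sigma\|_F^2\le C\|F\|^2(\|R_0\|_F^2+\epsilon^2)\le C\epsilon^2/\omega^2$.

*Proof of part 2.* Multiply the observations by $(I-\sigma F)^{-1/2}$, so that $P_\sigma$ becomes standard normal.

**Positive case.** The data matrix is $X+U\Xi^\top$, where $X$ and the $n\times K$ matrix $\Xi$ are independent standard Gaussian matrices. Primes denote independent copies.

Given $g$, the entries of $\sqrt nU^\top U'$ are centered Gaussian. By the Gram calculation above, their covariance matrix is $n\theta^2\mathcal G+o_P(1)$, which has norm $t^2+o_P(1)$. Let $\mathcal E$ be the event that this norm is at most $t^2+\eta_n$ and that $\|\Xi^\top\Xi\|\le(1+\eta_n)n$. Choose $\eta_n\to0$ so slowly that $\mathrm P(\mathcal E)\to1$.

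Define $\widetilde Q_1$ by conditioning on $\mathcal E$. Its second moment is at most
$$\mathrm P(\mathcal E)^{-2}\,\mathrm E\big[1_{\mathcal E}\exp\langle U^\top U',\Xi^\top\Xi'\rangle\big].$$
Integrating first over $g'$ and then over $\Xi'$ bounds the expectation by
$$\mathrm E\Big[1_{\mathcal E}\exp\Big\{\frac{t^2+\eta_n}{2n}\|\Xi^\top\Xi'\|_F^2\Big\}\Big]\le\{1-(t^2+\eta_n)(1+\eta_n)\}^{-K^2/2}.$$

**Negative case.** No conditioning is needed. Put $J(x)=-\frac12\log(1-x^2)$. Gaussian integration shows that the second moment is $\mathrm Ee^{nJ(T)}$, where $T=u^\top u'=\sum b_a\varrho_a$. The $\varrho_a$ are independent first coordinates of uniform unit vectors in $\mathbb R^\ell$.

By (6.4) and Lyapunov's theorem, $\sqrt nT\Rightarrow N(0,t^2)$. The second moment therefore tends to $(1-t^2)^{-1/2}$ once we prove uniform integrability.

The density of $\varrho$ is proportional to $(1-x^2)^{(\ell-3)/2}$. Integration by parts gives
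$$(\ell-1)\,\mathrm E[\varrho e^{s\varrho}]=s\,\mathrm E[(1-\varrho^2)e^{s\varrho}].$$
For $s\ge0$, the derivative $r(s)$ of $\log\mathrm Ee^{s\varrho}$ thus satisfies $(\ell-1)r\le s(1-r^2)$, by Jensen's inequality. Equivalently, $(\ell-1)J'(r)\le s$. So $r(s)$ is at most the maximizer of $sx-(\ell-1)J(x)$. Integrating in $s$ and using symmetry gives
$$\log\mathrm Ee^{s\varrho}\le\sup_{|x|<1}\{sx-(\ell-1)J(x)\}.\tag{6.5}$$

Since $\sum b_a\le1$, the Jensen and Cauchy–Schwarz inequalities give, for $|x_a|<1$ and $k\ge1$,
$$\Big(\sum b_ax_a\Big)^{2k}\le\Big(\sum b_a|x_a|^k\Big)^2\le\frac{t^2\ell}n\sum x_a^{2k}.$$
Divide by $2k$ and sum over $k$ to obtain $J(\sum b_ax_a)\le(t^2\ell/n)\sum J(x_a)$. With (6.5), this yields
$$\log\mathrm Ee^{sT}\le\sup_{|x|<1}\{sx-\nu J(x)\},\qquad\nu=\frac{n(\ell-1)}{t^2\ell}.$$
Since $J$ is convex and even, Chernoff's bound gives $\mathrm P(J(T)>x)\le2e^{-\nu x}$. As $\nu/n\to t^{-2}>1$, the variables $e^{nJ(T)}$ are uniformly integrable. ∎

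### 6.5. Lower bounds in Theorems 2.1 and 4.1

A Gaussian integral gives
$$\mathrm E_{P_0}(dP_\sigma/dP_0)^2=\det(I-F^2)^{-n/2}=O(1).\tag{6.6}$$
For $K=1$, this quantity tends to $e^{t^2/2}$.

*Theorem 2.1, part 2.* Let the tests $\psi_n$ satisfy $\mathrm E_{P_0}\psi_n\to0$. By (6.6), Lemma 6.4 and Cauchy–Schwarz, $\mathrm E_{Q_1}\psi_n\to0$. Use the construction with a parameter $t'\in(t,1)$. Then $R\in\mathcal A_n^+(t)$ with prior probability tending to one. Hence the worst-case power tends to zero. ∎

For the exact power we use the following form of the second moment argument in [12]. Let $\mathrm E_a$ denote expectation for independent $N(a_k,1)$ variables $Z=(Z_k)_{k\ge1}$.

**Lemma 6.5.** *Suppose that $Z_n$ converges in law to $N(a,I)$ under $P_n$ and to $N(a+b,I)$ under $Q_n$, where $|b|^2=\sum b_k^2<\infty$. Suppose also that $\limsup\mathrm E_{P_n}(dQ_n/dP_n)^2\le e^{|b|^2}$. If $\psi_n$ and $\psi$ are tests such that*
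$$\mathrm E_{P_n}[\psi_n\varphi(Z_n)]\to\mathrm E_a[\psi(Z)\varphi(Z)]$$
*for every bounded continuous $\varphi$, then the same holds with $(Q_n,a+b)$ in place of $(P_n,a)$.*

*Proof.* Let $\Lambda$ be the likelihood ratio of the two normal laws, so that $\mathrm E_a\Lambda^2=e^{|b|^2}$. For bounded continuous $\chi$, expanding the square gives
$$\limsup\mathrm E_{P_n}\{dQ_n/dP_n-\chi(Z_n)\}^2\le\mathrm E_a(\Lambda-\chi)^2.$$
The right side can be made arbitrarily small. Apply the hypothesis to $\varphi\chi$ and use Cauchy–Schwarz. ∎

*Theorem 4.1.* Let $Z_{n,k}=U_k/(\sqrt{2k}\,\epsilon^k)$ for $k\ge1$, computed with $D_s=I$ and $N=n$. Set $Z_{n,k}=0$ if $2k>n$.

We have $\operatorname{tr}(H_1FH_1^\top)=(t+o(1))\epsilon$ and $|B_1\zeta_1|^2=(t+o_P(1))\epsilon$. Apply Lemmas 6.2–6.4, conditionally on $U$ where necessary. They show that $Z_n$ converges to a normal sequence with identity covariance and the following means:

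| Law | Coordinate $1$ | Coordinate $k\ge2$ |
|---|---|---|
| $P_0$ | $0$ | $0$ |
| $P_\sigma$ | $-\sigma t/\sqrt2$ | $0$ |
| $Q_\sigma$ | $0$ | $(\sigma t)^k/\sqrt{2k}$ |

Call the last mean $\mu^\sigma$. The squared distances between successive rows are $t^2/2$ and $-\frac12\log(1-t^2)$. These match (6.6) and Lemma 6.4 exactly.

Let $\psi_n$ have limiting size at most $\alpha$. From any subsequence, choose a further one along which $(\psi_n,Z_n)$ converges in law under $P_0$. Let $\psi(Z)$ be the conditional expectation of the first limiting coordinate given the second. Then $\mathrm E_0\psi\le\alpha$. Apply Lemma 6.5 from $P_0$ to $P_\sigma$, and then from $P_\sigma$ to $\widetilde Q_\sigma$. This gives $\mathrm E_{Q_\sigma}\psi_n\to\mathrm E_{\mu^\sigma}\psi$.

The likelihood ratio of $N(\mu^{\pm1},I)$ to $N(0,I)$ is $\exp\{X_\pm-f(t^2)/2\}$, where $X_\pm=\sum_k\mu_k^{\pm1}Z_k$. This pair has the null law used in Section 4. The Neyman–Pearson lemma therefore gives
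$$\mathrm E_{\mu^1}\psi\le\beta_1(t),\qquad\tfrac12(\mathrm E_{\mu^1}\psi+\mathrm E_{\mu^{-1}}\psi)\le\beta_2(t).$$

Apply these bounds with $t'>t$ close to $t$. By Lemma 6.4, the positive prior then concentrates on $\mathcal A_n^+(t)$. Under the condition in part 2, the negative prior concentrates on $\mathcal A_n(t)$. Letting $t'\downarrow t$ completes the proof. ∎

### 6.6. Proof of Theorem 5.1

We use the exact separation theorem of [1], combined with the description of the support in [19]. Let $T_n\succeq0$ be bounded, with limiting spectral distribution $H\neq\delta_0$, and put
$$\Psi(x)=x+y\int\frac{x\tau}{x-\tau}\,dH(\tau).$$
Suppose that $x$ lies to the right of the support of $H$, stays a positive distance from the spectrum of $T_n$, and satisfies $\Psi'(x)>0$. Then, with probability tending to one, a Gaussian sample covariance matrix with population matrix $T_n$ has as many eigenvalues above $\Psi(x)$ as $T_n$ has above $x$.

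Take unit variances. In both parts $\|R\|$ is bounded and $\max_a|(S_n)_{aa}-1|\to0$ in probability. Hence $\|\widehat R_n-S_n\|=o_P(1)$. It suffices to consider the sample covariance matrix with population matrix $T_n=M_*^{1/2}RM_*^{1/2}$.

Let $k_i$ be the eigenvalues of $R_0M$. Under $H_0$, the eigenvalues of $T_n$ are $\tau_i=k_i/(k_i+\epsilon)\le1-c$. They satisfy
$$\frac1n\sum\frac{\tau_i}{1-\tau_i}=\gamma_n,\qquad\frac1n\sum\frac{\tau_i^2}{(1-\tau_i)^2}=1.$$
Pass to a subsequence along which their distribution converges to $H$ and $\gamma_n\to\gamma$. Then $\Psi(1)=1+\gamma$. Since $x-\tau\ge x(1-\tau)$ for $x\ge1$, we also have $\Psi'(x)\ge1-x^{-2}$. Exact separation at points $x>1$ arbitrarily close to one proves part 1.

For part 2, use a leading eigenvector of $M^{1/2}(R-R_0)M^{1/2}$ in the Rayleigh quotient. This gives
$$\lambda_{\max}(T_n)\ge1+\frac{(t-1)\epsilon}{\max_ik_i+\epsilon}\ge1+2\delta$$
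for a fixed $\delta>0$. Lower the largest eigenvalue of $T_n$ to $1+2\delta$, and truncate the others at $\max_i\tau_i$. Under the usual coupling, this can only decrease the largest sample eigenvalue.

By the Hoffman–Wielandt inequality, the limiting population spectrum is still $H$. Exact separation at $1+\delta$ now gives a sample eigenvalue above
$$\Psi(1+\delta)\ge1+\gamma+\frac{\delta^2}{1+\delta}.$$
This proves part 2. ∎
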